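# Propagation with Hard Constraints on Discrete and Continuous Variables: A Dichotomy for Bounded Tame Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks are built from a fixed prior and a fixed finite library of bounded nonnegative potentials. The potentials may vanish, and may have any number of discrete or continuous arguments. A library is called normal if, in every network, almost every two conditional distributions of the same variables are either mutually singular or equivalent with a normally distributed log-likelihood ratio. For every library that is not normal, computing the normalizing constant of Dempster's rule to $N$ binary places is shown to be #P-hard. For every normal library that is tame (piecewise Lipschitz, with supports in finitely many pieces), it is computed in polynomial time from a fixed family of one-variable integrals. Exact equations between continuous variables are outside the model.

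## 1. INTRODUCTION

Liu (1996), following Dempster (1990), proved that Gaussian belief functions satisfy the axioms of Shenoy and Shafer (1990). A Gaussian belief function holds two kinds of knowledge: a hard constraint, and a Gaussian distribution subject to it. Both are propagated by matrix operations, so the cost stays polynomial however large the clusters of the join tree become.

The axioms tell us when propagation is correct. They do not tell us which other mixtures of constraints and uncertainty make it feasible. For finite frames this question has been answered. Dempster's rule is #P-hard in general (Orponen 1990), and the tractable libraries of nonnegative potentials were determined by Bulatov and Grohe (2005), Bulatov (2013), Dyer and Richerby (2013), and Cai *et al.* (2016). For continuous variables, hardness is known for particular classes, including conditional Gaussian networks (Lerner and Parr 2001), constrained Markov fields (Broecheler and Getoor 2010), and order constraints (Brightwell and Winkler 1991). Order constraints have recently been classified in full (*Exact Counting Dichotomies* 2026).

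This article gives one criterion for discrete, continuous, and mixed networks, in which each variable has a prior and the potentials are bounded. Two conditional distributions must be either mutually singular or related by a Gaussian shift, in the sense of Le Cam (1986). If this fails in any one network, computing to $N$ binary places is #P-hard, with no regularity assumption. If it never fails and the library is tame, the constraints form a finite Mal'tsev system, and the potentials are conditionally Gaussian after a change of variables and the integration of one-variable factors. This structure gives a polynomial-time algorithm from one-variable integrals. For finite frames the result is the dichotomy of Cai *et al.* (2016).

Several tools are borrowed. The passage to Mal'tsev operations and the backward recursion in the algorithm adapt Dyer and Richerby (2013) and Cai *et al.* (2016). The hardness proof uses the parity construction of Cai *et al.* (1992), which Curticapean (2024) applied to #P-hardness. It also uses long paths, as in Dyer and Greenhill (2000), and a chessboard estimate, as in Fröhlich *et al.* (1978). It avoids polynomial interpolation, which depends on the potentials having few distinct values.

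Section 2 states the criterion and reduces it to a polynomial identity. Section 3 derives the structure of normal libraries, and Section 4 gives the algorithm. Section 5 proves hardness. Section 6 states the dichotomy and its consequences for join trees, volumes, and Gaussian belief functions.

## 2. REPRESENTATION BY KERNELS

Let $X$ be a Borel subset of $\mathbb R^r$ with a probability measure $\mu$. Integrals over $X^k$ are taken against $\mu^k$ and written $\langle u\rangle$. Null sets are ignored. The *support* of $u\ge0$ is $\{u>0\}$, and "under $u$" refers to the probability density proportional to $u$. A constant counts as normally distributed.

A *library* $\mathcal F$ is a finite set of measurable potentials $f:X^k\to[0,1]$, where $k$ depends on $f$. A *network* $G$ is a finite set of variables with a list of members of $\mathcal F$, each applied to a tuple of distinct variables. Let $Z(G)$ be the integral of the product of the listed potentials. Variables of different types are accommodated by making $X$ a disjoint union. Repeated arguments are accommodated by adding the corresponding restrictions to $\mathcal F$.

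In terms of belief functions, each variable carries the Bayesian belief function $\mu$, and each potential gives the plausibilities of single configurations under one item of evidence. Dempster's rule yields the product of the potentials divided by $Z(G)$, and $-\log Z(G)$ is the weight of conflict. A Gaussian belief function with no certainty space enters through its density, up to a constant.

The problem $\mathrm{Prop}(\mathcal F)$ is to compute $Z(G)$ within $2^{-N}$, given $G$ and given $N$ in unary. The frame, prior, and library are fixed.

Choose two disjoint tuples $x,y$ of variables in a network and integrate out the others. We call the resulting function $K(x,y)$ a *kernel*. When it is nonzero, $K(\cdot,y)$ is proportional to the conditional density of $x$ given $y$.

**Definition.** $\mathcal F$ is *normal* if, for every kernel $K$ and almost every $(y,y')$, the functions $u=K(\cdot,y)$ and $v=K(\cdot,y')$ satisfy one of the following:

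1. $uv=0$;
2. $u$ and $v$ have the same support, and $\log(v/u)$ is normally distributed under $u$.

**Example 1.** On a finite frame, a normally distributed variable is constant. Normality then says that columns of kernels are proportional or have disjoint supports, which is the balance condition of Cai *et al.* (2016). Gaussian potentials with a Gaussian prior are normal, since changing $y$ translates the conditional distribution.

For a mixed example, let each variable be a triple $(a,b,x)\in\{1,2\}\times\mathbb Z_3\times\mathbb R$, with independent uniform and standard normal priors. Take the potentials
$$1[a=a'=a'',\ b+b'+b''=0],\qquad 1[a=a',\ b'=ab]\,e^{-a(x-x')^2}.$$
On a connected part of a network, $a$ is constant. If the part contains a conditioning variable, that variable fixes $a$. Given $a$, changing the condition translates an affine subspace over $\mathbb Z_3$ and a Gaussian distribution. Parts without conditioning variables do not change. Hence this library is normal.

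Call $u$ a *section* of $K$ if every $L^1$ neighborhood of $u$ contains $K(\cdot,y)$ for a set of $y$ of positive measure. Since $L^1$ is separable, almost every $K(\cdot,y)$ is a section. Call $(u,v)$ a *pair* if $u$ and $v$ are sections of the same kernel. If $(u,v)$ and $(u',v')$ are pairs on the same variables, then so is $(uu',vv')$, by means of the kernel $K(x,y)K'(x,y')$.

**Lemma 1.** $\mathcal F$ is normal if and only if every pair satisfies
$$\langle u^3\rangle\langle uv^2\rangle^3=\langle u^2v\rangle^3\langle v^3\rangle. \tag{1}$$
In that case, the members of any pair with $\langle uv\rangle>0$ have a common support $B$. Moreover, $\log(v/u)$ is normal under $w1_B$ for every section $w$ on the same variables with $\langle w1_B\rangle>0$.

*Proof:* Suppose $\mathcal F$ is normal. If $uv=0$, both sides of (1) vanish. Otherwise, the definition applied to the kernel $K^3$ shows that, for almost every $(y,y')$, $\log(v/u)$ is normal under $u^3$. Then $\log\langle u^{3-i}v^i\rangle$ is quadratic in $i$, which gives (1). Continuity extends (1) to all pairs.

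Conversely, suppose (1) always holds. For nonnegative integers $j,a,b,h$, apply it to the pair $(w^ju^{a+h}v^b,\ w^ju^av^{b+h})$. With $W=w^{3j}u^{3a}v^{3b}$, we obtain
$$\langle Wu^{3h}\rangle\langle Wu^hv^{2h}\rangle^3=\langle Wu^{2h}v^h\rangle^3\langle Wv^{3h}\rangle. \tag{2}$$
Written as an integral over four copies of $x$, each side is the moment of order $(j,a,b,h)$ of a fixed probability measure on $[0,1]^4$. Such measures are determined by their moments. Therefore (2) holds for all *real* $j,a,b,h\ge0$, with $0^0=1$.

Assume $\langle uv\rangle>0$. Put $j=a=0$ and $h=1$, let $b$ decrease to $0$, and compare with (1). This gives $\langle u^31_{v>0}\rangle=\langle u^3\rangle$. By symmetry, $u$ and $v$ have the same support $B$.

Now put $j=1/3$ and fix $s>0$. By (2), the function $z\mapsto\log\langle wu^{s-z}v^z\rangle$ on $[0,s]$ has vanishing third differences for every step size. It is continuous, and smooth in the interior, so it is quadratic. A Laplace transform on an interval determines the distribution, so $\log(v/u)$ is normal under $wu^s$.

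Let $s$ decrease to $0$. Limits of normal distributions are normal, so $\log(v/u)$ is normal under $w1_B$. The choice $w=u$ shows that $\mathcal F$ is normal. ∎

## 3. REPRESENTATION IN FEATURE SPACE

Call $\mathcal F$ *tame* if every potential $f$ satisfies two conditions.

**(T1)** Up to a null set, $X^k$ is covered by countably many Borel sets on each of which $f$ is Lipschitz.

**(T2)** Whichever argument is singled out, the support of $f$ cannot be partitioned into infinitely many nonnull pieces lying in sets $B_j\times Y_j$, where the $B_j\subset X$ are pairwise disjoint and the $Y_j\subset X^{k-1}$ are pairwise disjoint.

Every positive potential satisfies (T2). So does every potential with semialgebraic support, when $X$ consists of finitely many copies of $\mathbb R^d$ or $[0,1]^d$ with positive prior densities. Indeed, such a support is almost a finite union of connected open sets, and each of these lies in a single $B_j\times Y_j$. Thus bounded piecewise polynomials and bounded conditional Gaussian potentials (Lauritzen 1992) on these frames are tame.

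Throughout this section and the next, $\mathcal F$ is normal and tame.

A *slot* is a potential with one argument singled out. We regard it as a kernel with that argument as $x$. Its *blocks* are the supports of its nonzero sections. By Lemma 1, two blocks of a slot are equal or disjoint. Sections near a given nonzero section overlap it, so each block is the support of $f(\cdot,y)$ for a nonnull set of $y$. By (T2), there are finitely many blocks. For each slot and each of its blocks $B$, fix a section $u_B$ with support $B$.

A *cell* is a nonnull intersection of blocks, with $X$ as the empty intersection. Every cell $C$ is the support of a section $w_C$, namely a product of the $u_B$. Let $D$ be the finite set of nonnull atoms of the Boolean algebra generated by all blocks.

Consider a product of sets whose $i$th member is either contained in one block of the $i$th slot of $f$ or disjoint from all its blocks. On this product, $1_{f>0}$ is independent of each argument, so $f$ is almost everywhere zero or almost everywhere positive. In particular, $f$ defines a relation $R_f\subset D^k$. Every kernel is likewise zero or positive on each product of atoms.

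**Lemma 2.** There is a map $M:D^3\to D$ with $M(a,b,b)=M(b,b,a)=a$ which, applied coordinatewise, preserves every $R_f$.

*Proof:* Let $k$ be the largest number of arguments of a potential. Build a network with $k|D|$ variables for each $t\in D^3$, called the copies of $t$. For each $f$ and each three tuples in $R_f$, let $t_i$ be the triple of their $i$th coordinates. Apply $f$ to every tuple of distinct variables whose $i$th member is a copy of $t_i$.

Assigning to all copies of each $t$ the first coordinate of $t$ satisfies all the constraints. The same is true of the second and third coordinates.

Let $x$ consist of the copies of triples $(a,b,b)$, and let $y$ consist of the copies of triples $(b,b,a)$ with $a\ne b$. The three assignments give these two groups the values $(a,b)$, $(b,b)$, and $(b,a)$. Overlapping sections of the resulting kernel have equal supports. Hence some satisfying assignment gives the groups the values $(a,a)$.

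Let $M(t)$ be an atom which this assignment gives to at least $k$ copies of $t$. The required identities hold. For any constraint we can choose distinct copies having the values $M(t_i)$, so $M$ preserves $R_f$. ∎

Such a map is called a Mal'tsev operation. Bulatov and Dalmau (2006) proved that satisfiability is decidable in polynomial time for any fixed finite set of relations preserved by one. Singleton relations are also preserved. We can therefore test any partial assignment of atoms, and extend it to a solution when one exists.

The *features* of a cell $C$ are the restrictions to $C$ of the functions $\log(v/u)$, where $u,v$ are sections of one slot and their support contains $C$. Let $V_C$ be the linear span of the features and the constants.

**Lemma 3.** $V_C$ has a basis consisting of $1$ and the coordinates of a map $\varphi_C:C\to\mathbb R^{d}$, where $d\le r$ and $\varphi_C$ is standard normal under $1_C$. For every section $w$ positive on $C$, the distribution of $\varphi_C$ under $w1_C$ is nondegenerate normal.

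*Proof:* Multiplying pairs together and by $(w_C,w_C)$ shows that each integer combination of features is the log ratio of a pair with support $C$. By Lemma 1 it is normal under $w1_C$. Scaling and taking limits shows that all members of $V_C$ are jointly normal under $w1_C$. This includes the case $w=1$.

By (T1), almost every $f(\cdot,y)$ is Lipschitz on countably many pieces. The same holds for features formed from such sections, after the pieces are subdivided to bound the sections away from zero. If $r+1$ of these features were linearly independent modulo constants, they would have a density on $\mathbb R^{r+1}$. But a countable union of Lipschitz images of subsets of $\mathbb R^r$ is Lebesgue null in $\mathbb R^{r+1}$. So these features span at most $r$ dimensions modulo constants.

Every other feature is a limit in probability of these, and a finite-dimensional space is closed under such limits. Take $\varphi_C$ to be an orthonormal basis of the centered members of $V_C$. Its distribution under $w1_C$ is absolutely continuous, hence nondegenerate. ∎

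**Theorem 1.** Let $\mathcal F$ be normal and tame. Suppose $f\in\mathcal F$ is positive on a product of cells $C_1\times\dots\times C_k$, with $C_i$ contained in the block $B_i$ of its $i$th slot. On this product,
$$f(x_1,\dots,x_k)=\prod_i u_{B_i}(x_i)\cdot\exp q\big(\varphi_{C_1}(x_1),\dots,\varphi_{C_k}(x_k)\big), \tag{3}$$
where $q$ is a polynomial of degree at most two.

*Proof:* Put $h=\log f-\sum_i\log u_{B_i}(x_i)$. As a function of $x_i$, it belongs to $V_{C_i}$ for almost all values of the other arguments.

Expand $h$ in a basis of $V_{C_1}$. The coefficients are linear combinations of $h(x_1^{(j)},\cdot)$ at finitely many points $x_1^{(j)}$, which can be chosen outside the exceptional null set. Induction on $k$ gives $h\in V_{C_1}\otimes\dots\otimes V_{C_k}$. Thus (3) holds with a polynomial $q$ that is affine in each of its $k$ vector arguments.

By Lemma 3, the conditional expectation of $u_{B_i}$ given $\varphi_{C_i}$ is a multiple of a ratio of normal densities. The conditional expectation of $f$ given all the features is therefore $\exp(q+q')$, with $q'$ of degree at most two. Since $f\le1$, we have $q+q'\le0$ everywhere.

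The highest homogeneous part of a nonconstant $q$ is a sum of square-free monomials. It has mean zero under the standard normal distribution, so it takes a positive value. If its degree exceeded two, $q+q'$ would tend to $+\infty$ along a ray. ∎

## 4. COMBINATION IN A NORMAL LIBRARY

Let $G$ have variables $x_1,\dots,x_n$ and size $L$. The *cells of $x_i$* are the nonnull intersections of one block from each slot that $x_i$ occupies. They are disjoint, and their number is bounded in terms of $\mathcal F$. The product of the potentials vanishes unless each variable lies in one of its cells. On each product of these cells it is zero or positive.

For a sequence $\alpha=(C_1,\dots,C_i)$ of cells of the first $i$ variables, let $z_i(\alpha)$ be the part of $Z(G)$ contributed by $C_1\times\dots\times C_i\times X^{n-i}$. Thus $z_0=Z(G)$. Call $\alpha$ *feasible* if $z_i(\alpha)>0$. By fixing one atom in each $C_j$ and using Lemma 2, we can test feasibility and find a feasible extension of length $n$ in polynomial time.

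The numerical data we need are the one-variable integrals
$$\Big\langle g\prod_B u_B^{a_B}\Big\rangle,\qquad a_B=0,1,2,\dots \tag{4}$$
Here $g$ ranges over a fixed finite list. The list contains the monomials of degree at most two in $\varphi_C$, extended by zero outside $C$, for every cell $C$. It also contains, as constant functions, the coefficients of the polynomials in (3). Requests for (4) give the exponents and the precision in unary.

**Lemma 4.** For feasible $\sigma=(C_1,\dots,C_n)$, the number $\log z_n(\sigma)$ can be computed from (4), within $2^{-N}$, in time polynomial in $L$ and $N$.

*Proof:* Substitute (3) for each potential. Let $w_i$ be the product of the functions $u_B$ attached to $x_i$, and put $s_i=\langle w_i1_{C_i}\rangle$. By Lemma 3, $\varphi_{C_i}$ is normal under $w_i1_{C_i}$. Its mean $m_i$ and covariance $\Sigma_i$, as well as $s_i$, are obtained from (4).

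Changing to feature variables gives
$$z_n(\sigma)=\int\exp\big(c+b^Tt-\tfrac12t^TPt\big)\,dt,$$
where $c,b,P$ are assembled from $s_i,m_i,\Sigma_i$ and the polynomials $q$. The product of the potentials is at most $1$, so the integrand is at most the standard normal density. Hence $P\succeq I$, and sweeping $P$ gives
$$\log z_n(\sigma)=c+\tfrac12b^TP^{-1}b-\tfrac12\log\det(P/2\pi).$$

It remains to bound the precision required. Choose $\delta\in(0,1)$ so that every cell $C$ has a nonnull subset $C^\delta$ on which $u_B\ge\delta$ for all blocks $B\supset C$. Then
$$s_i\ge\delta^L\mu(C_i^\delta),\qquad \Sigma_i\succeq\delta^L\mu(C_i^\delta)\,\mathrm{Cov}(\varphi_{C_i}\mid C_i^\delta).$$
The last covariance is one of finitely many positive definite matrices. Also $|m_i|^2+\operatorname{tr}\Sigma_i\le r/s_i$.

Thus all the numbers and inverse matrices that occur are bounded by $2^{O(L)}$. Polynomially many bits of (4) suffice, and the matrix operations can be done in rational arithmetic. ∎

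There may be exponentially many feasible sequences, with different Gaussian determinants. The next lemma allows us to sum them.

**Lemma 5.** There are numbers $\pi_i(C)>0$, depending on $G$, such that
$$z_i(\alpha,C)=\pi_i(C)\,z_{i-1}(\alpha)$$
whenever $(\alpha,C)$ is feasible.

*Proof:* The case $i=1$ is immediate. For $i>1$, consider the kernel of $G$ between $x_i$ and $y=(x_1,\dots,x_{i-1})$. Suppose $(\alpha,C)$ and $(\alpha',C)$ are feasible.

For almost all $y$ in $\alpha$ and $y'$ in $\alpha'$, the corresponding sections $u,v$ are positive on $C$. They therefore have a common support, which is a union of cells of $x_i$. By Lemma 1, $\xi=\log(v/u)$ is normal under $u$. Applying the lemma to $(uw_{C'},vw_{C'})$ shows that $\xi$ is also normal under $u1_{C'}$, for each cell $C'$ of $x_i$ in the support.

So a normal distribution is a finite mixture of normal distributions. The functions $\exp(at+bt^2)$ with distinct $(a,b)$ are linearly independent, so every component equals the mixture. Taking the expectation of $e^\xi$ gives
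$$\langle v1_C\rangle/\langle u1_C\rangle=\langle v\rangle/\langle u\rangle.$$
Hence $\langle u1_C\rangle/\langle u\rangle$ is almost everywhere a constant $\pi_i(C)$, the same for $\alpha$ and $\alpha'$. Integrating over $y$ in $\alpha$ proves the lemma. ∎

**Theorem 2.** Let $\mathcal F$ be normal and tame. Given access to the integrals (4), one can decide whether $Z(G)=0$, and otherwise compute $\log Z(G)$ within $2^{-N}$, in time polynomial in $L$ and $N$.

*Proof:* $Z(G)=0$ exactly when no sequence is feasible. Otherwise, Lemma 5 shows that every feasible $\sigma=(C_1,\dots,C_n)$ satisfies
$$z_i(C_1,\dots,C_i)=z_n(\sigma)\Big/\prod_{j>i}\pi_j(C_j). \tag{5}$$

We compute $\pi_n,\pi_{n-1},\dots,\pi_1$ in that order. At stage $i$, take each cell $C$ of $x_i$ that occurs in some feasible sequence, and proceed as follows.

1. Find $\alpha$ such that $(\alpha,C)$ is feasible.
2. For each $C'$ with $(\alpha,C')$ feasible, find a feasible extension and evaluate $z_i(\alpha,C')$ by (5) and Lemma 4.
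3. Set $\pi_i(C)=z_i(\alpha,C)/\sum_{C'}z_i(\alpha,C')$.

Finally, (5) with $i=0$ gives $Z(G)$. Only $O(n)$ Gaussian integrals are evaluated.

Carry out the calculation with logarithms, making an error of at most $\varepsilon$ in each evaluation. If $e_i$ is the largest error in $\log\pi_i$, then $e_i\le3\varepsilon+2\sum_{j>i}e_j$. The final error is $O(3^n\varepsilon)$, so $N+O(n)$ binary places suffice. ∎

## 5. COMBINATION IN A LIBRARY THAT IS NOT NORMAL

Tameness is not assumed in this section. By Lemma 1, some kernel $K(x,y)$ has sections $u,v$ violating (1). Let $Y$ be the frame of $y$, and define
$$Q(y,y')=\int K(x,y)K(x,y')\,dx.$$
As an operator on $L^2(Y)$, $Q$ is positive semidefinite and has trace at most $1$. Using composition of operators, put
$$K_m=KQ^m,\qquad F_m(y_1,y_2,y_3)=\int\prod_{i=1}^3K_m(x,y_i)\,dx.$$
For $m\ge1$, $F_m$ is a marginal of a network of size $O(m)$.

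A *double* is a point $p=(y^0,y^1)$ of $Y^2$. To *swap* it is to exchange its two members. For three doubles, put
$$A_m^\pm(p_1,p_2,p_3)=\prod_{\epsilon}F_m(y_1^{\epsilon_1},y_2^{\epsilon_2},y_3^{\epsilon_3}).$$
The product runs over the four $\epsilon\in\{0,1\}^3$ of even sum for $A^+_m$, and of odd sum for $A^-_m$. Swapping any one double exchanges $A_m^+$ and $A_m^-$.

When the three functions $K(\cdot,y_i^0)$ are near $u$ and the three functions $K(\cdot,y_i^1)$ are near $v$, the values of $A_0^\pm$ are near the two sides of (1). Hence $A_0^+\ne A_0^-$ on a nonnull set.

We use two standard facts about bounded symmetric nonnegative kernels (Bollobás *et al.* 2007, Section 5; see also Janson 2008). First, there are countably many disjoint *components* $Y_c$ such that $Q$ vanishes outside $\bigcup_cY_c^2$ and is irreducible on each $Y_c$. Second, on each component the largest eigenvalue $\lambda_c>0$ is simple and has a positive eigenfunction.

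For almost every $x$, the function $K(x,\cdot)$ is supported in one component. Thus $A_m^\pm$ vanishes unless all six points lie in one component. We also have $\sum_c\lambda_c\le1$, and for $m\ge1$ the Cauchy–Schwarz inequality gives
$$K_m(x,y)\le\lambda_c^{m-1}\qquad(y\in Y_c). \tag{6}$$
Call a component *active* if $A_m^+\ne A_m^-$ on it for some integer $m\ge0$. At least one component is active.

**Lemma 6.** On an active component, with $\lambda=\lambda_c$, there are $\rho,\theta\in(0,1)$ such that, uniformly almost everywhere,
$$\lambda^{-12m}A_m^\pm=\Psi+O(\theta^m),\qquad \lambda^{-12m}(A_m^+-A_m^-)=\rho^m\big(\Gamma+O(\theta^m)\big).$$
Here $\Psi=\eta(p_1)\eta(p_2)\eta(p_3)$ with $\eta$ bounded and positive. The function $\Gamma$ is bounded, is not zero, and changes sign when any one double is swapped.

*Proof:* Let $e_0,e_1,\dots$ be orthonormal eigenfunctions for the positive eigenvalues $\lambda=\ell_0>\ell_1\ge\dots$ of $Q$ on the component, with $e_0>0$. The eigenvalue equation gives $|e_j|\le1/\ell_j$.

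Since $Q=K^*K$, the restriction of almost every $K(x,\cdot)$ to the component lies in their closed span. For $\alpha=(i,j,k)$, write $e_\alpha=e_i\otimes e_j\otimes e_k$ and $r_\alpha=\ell_i\ell_j\ell_k/\lambda^3$. Then
$$\lambda^{-3m}F_m=\sum_\alpha c_\alpha r_\alpha^me_\alpha,\qquad\sum_\alpha c_\alpha^2\le1. \tag{7}$$
We have $\sum r_\alpha<\infty$ and $\|e_\alpha\|_\infty\le\lambda^{-3}/r_\alpha$. The series therefore converges absolutely in the supremum norm for real $m\ge2$.

Its leading term is $\psi\otimes\psi\otimes\psi$, where $\psi=c_{000}^{1/3}e_0$ and $c_{000}=\int(Ke_0)^3>0$. This proves the first formula, with $\eta(p)=\psi(y^0)^2\psi(y^1)^2$.

Multiplying out and collecting equal bases gives
$$\lambda^{-12m}(A_m^+-A_m^-)=\sum_\rho\rho^m\Gamma_\rho,\qquad\sum_\rho\rho^2\|\Gamma_\rho\|_\infty<\infty.$$
Only finitely many bases exceed any positive number, and $\Gamma_1=0$. If some $\Gamma_\rho$ is nonzero, the largest such $\rho$ gives the second formula. The change of sign is inherited from $A_m^+-A_m^-$.

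Suppose instead that every $\Gamma_\rho$ is zero. Series (7) defines an $L^2$-valued function of complex $m$, holomorphic for $\operatorname{Re}m>0$ and continuous up to $m=0$. Each of the six variables occurs in exactly two of the four factors of $A_m^\pm$. By repeated use of Cauchy–Schwarz, this product is a bounded four-linear map from $L^2$ to $L^1$.

So $A_m^+-A_m^-$ is holomorphic with values in $L^1$ and continuous up to $m=0$. It vanishes for real $m\ge2$, hence for all $m\ge0$. This contradicts activity. ∎

We now encode a bipartite graph $H$ with $n$ vertices on each side. By adding isolated vertices, assume that $n\ge4$ is even. Let $I(H)$ be its number of independent sets.

The *wall* is the connected cubic graph with vertices $(i,j,s)\in\mathbb Z_n^2\times\{0,1\}$ and three types of edges:

1. $(i,j,0)$ to $(i,j,1)$;
2. $(i,j,1)$ to $(i,j+1,0)$;
3. $(i,j,s)$ to $(i+1,j,s)$, when $s\equiv i\pmod2$.

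Each vertex meets one edge of each type. A *state* of a vertex is an element $(a,b)$ of $\{0,1\}^2$. It gives the vertex's edges of types 1, 2, 3 the *colors* $(a,b)$, $a$, $b$ respectively. The state $(1,1)$ is forbidden at $(i,j,s)$ when $ij$ is an edge of $H$. All other states are allowed.

If the two ends of every edge give it the same color, then $a$ depends only on $i$ and $b$ only on $j$. So there are exactly $I(H)$ consistent choices of allowed states.

Introduce a variable double $p_{e,\gamma}$ for each edge $e$ and each of its possible colors $\gamma$. A state $\tau$ at a vertex $t$ selects a triple of doubles, denoted $p_{t,\tau}$. Put
$$P_t^\pm=\prod_{\tau\text{ allowed}}A_m^\pm(p_{t,\tau})^2\prod_{\tau\text{ forbidden}}A_m^+(p_{t,\tau})A_m^-(p_{t,\tau}).$$
Let $Z^+=\int\prod_tP_t^+$. Let $Z^-$ be the same integral with $P_t^-$ in place of $P_t^+$ at one vertex. Both are values of $Z$ on networks of size $O(n^2m)$. Write $P_t^\pm=E_t\pm J_t$.

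**Lemma 7.** $Z^+-Z^-=2\int\prod_tJ_t$.

*Proof:* Expand both products in $E_t$ and $J_t$. Swapping all doubles on an edge preserves the measure and every $E_t$, and negates $J_t$ at the two ends. A term therefore integrates to zero if it uses $J$ at just one end of some edge.

The wall is connected, so only $\prod E_t$ and $\prod J_t$ remain. The first has the same sign in $Z^+$ and $Z^-$, and the second has opposite signs. ∎

The product $\prod J_t$ vanishes unless all doubles lie in the same active component. Let $\Delta_c$ be the contribution of that component, and put $\kappa_c=\lambda_c^{96}\rho_c$, with $\rho_c$ from Lemma 6.

**Lemma 8.** For each active component there are constants $\beta>1$ and $\theta<1$ such that
$$\Delta_c=\kappa_c^{2n^2m}\big(I(H)\,T_c+O(\beta^{n^2}\theta^m)\big).$$
Here $T_c$ depends on $n$ but not on $H$ or $m$, and $\beta^{-n^2}\le T_c\le\beta^{n^2}$.

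*Proof:* Put $g=\Gamma/\Psi$. Telescoping $P_t^+-P_t^-$ over the four states and applying Lemma 6 gives
$$J_t=\kappa_c^m\Big[\prod_\tau\Psi(p_{t,\tau})^2\sum_{\tau\text{ allowed}}g(p_{t,\tau})+O(\theta^m)\Big].$$
The main term in brackets is bounded. Multiplying over the $2n^2$ vertices therefore produces an error of the stated size.

The factors $\Psi^2$ give each double on an edge of type 1 the weight $\eta^4$, and each other double the weight $\eta^8$. Normalize these weights to probability measures $\nu_1,\nu_2,\nu_3$ for the three types. This contributes a factor $b^{n^2}$, with $b>0$ fixed.

What remains is the sum, over all choices of allowed states, of
$$\mathrm E\prod_tg(p_{t,\tau_t}),$$
where the doubles are independent. If the ends of an edge choose different colors, some double occurs in exactly one factor. Swapping it shows that the expectation is zero.

Every consistent choice has the same expectation $T$. It is obtained by placing one independent double on each edge and one copy of $g$ at each vertex. Thus $T_c=b^{n^2}T$. Since $\Gamma$ is bounded and the weights cancel the denominators of $g$, these integrals converge absolutely, $g$ is square integrable, and $|T|\le2^{O(n^2)}$.

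For the lower bound, integrate over the edges of types 1 and 2 in one row of the wall. The result is a Hilbert–Schmidt operator $R$ on $L^2(\nu_3^n)$, from the type 3 edges at $s=1$ to those at $s=0$. Successive rows contribute $R$ and its adjoint, so
$$T=\operatorname{tr}(R^*R)^{n/2}\ge\|R\|^n.$$

Since $g\ne0$, there is a unit vector $h\in L^2(\nu_3)$ such that
$$S(p_1,p_2)=\int g(p_1,p_2,p_3)h(p_3)\,d\nu_3(p_3)$$
defines a nonzero operator. Integrating around the row gives
$$\|R\|\ge(h^{\otimes n},Rh^{\otimes n})=\operatorname{tr}(S^*S)^n\ge\|S\|^{2n}.$$
Hence $T\ge\|S\|^{2n^2}$. ∎

**Theorem 3.** If $\mathcal F$ is not normal, $I(H)$ can be computed in polynomial time from four instances of $\mathrm{Prop}(\mathcal F)$. These have size and precision $O(n^4)$, a bounded number of occurrences of each variable, and join trees with clusters of $O(n)$ variables.

*Proof:* Let $\kappa$ be the largest $\kappa_c$ over active components. It is attained, because $\kappa_c\le\lambda_c^{96}$ and $\sum\lambda_c\le1$.

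Each $P_t^\pm$ is a product of 32 copies of $F_m$. By (6), all components with $\lambda_c^{96}\le\kappa/2$ together contribute at most $(\kappa/2)^{2n^2(m-1)}$ in absolute value. Only finitely many components remain. Lemmas 7 and 8 give, with new constants $\beta$ and $\theta$,
$$Z^+-Z^-=2\kappa^{2n^2m}\big(I(H)\,T_*+O(\beta^{n^2}\theta^m)\big), \tag{8}$$
where $T_*=\sum_{\kappa_c=\kappa}T_c\ge\beta^{-n^2}$.

The edgeless bipartite graph has $4^n$ independent sets. Divide (8) for $H$ by (8) for that graph and multiply by $4^n$. Take $m$ to be a sufficiently large constant multiple of $n^2$, and $N$ a sufficiently large constant multiple of $n^2m$. The computed result is then within $1/3$ of $I(H)$, and we round it. The reduction needs only these two integer constants and a network for $K$.

By construction, each variable occurs a bounded number of times. For the join tree, take a path whose $i$th cluster contains the doubles on edges meeting rows $0$, $i$, and $i+1$. Each copy of $F_m$ consists of three chains of copies of $K$, and can be attached to this path with clusters of bounded size. ∎

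## 6. THE LIMITS OF LOCAL COMPUTATION

Counting independent sets in bipartite graphs is #P-hard (Provan and Ball 1983). Under the counting exponential time hypothesis #ETH, there is an $\varepsilon>0$ such that it cannot be done in time $O(2^{\varepsilon n})$ on $n$ vertices (Brand *et al.* 2019, Theorem 3). We can now state the dichotomy.

**Theorem 4.** Let $\mathcal F$ be a finite library of measurable potentials with values in $[0,1]$, over a Borel frame $X\subset\mathbb R^r$ with prior $\mu$.

1. If $\mathcal F$ is not normal, $\mathrm{Prop}(\mathcal F)$ is #P-hard, even when each variable occurs a bounded number of times. Under #ETH, there is an $\varepsilon>0$ such that it cannot be solved in time $2^{\varepsilon w}\mathrm{poly}(L,N)$ on networks of size $L$, even when a join tree with clusters of at most $w$ variables is supplied.
2. If $\mathcal F$ is normal and tame, $\mathrm{Prop}(\mathcal F)$ is solvable in polynomial time from the one-variable integrals (4). In particular, it has circuits of polynomial size.
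3. Suppose $X$ is a finite set times $\mathbb R^d$, where $d\ge0$, with uniform and standard normal priors. Suppose each potential has the form $c_a\exp q_a(x)$, where $a$ and $x$ are its discrete and real coordinates, $c_a\ge0$ is rational, and $q_a$ is a rational polynomial of degree at most two. If $\mathcal F$ is normal, $\mathrm{Prop}(\mathcal F)$ is solvable in polynomial time with no oracle.

*Proof:* Part 1 follows from Theorem 3 and the two results just quoted.

Part 2 follows from Theorem 2. There are a fixed number of exponents in (4). For a given input length, only polynomially many integrals can therefore be requested, each to polynomially many bits, and a circuit can store them all.

In part 3 the library is tame, and sections at rational points are dense among all sections. We may choose the $u_B$, and features spanning each $V_C$, at rational points. For each discrete value, $\varphi_C$ is then affine with polynomial-time computable coefficients. The coefficients in (3) solve fixed linear systems obtained by evaluation at rational points, so they too are polynomial-time computable. The other integrals in (4) are finite sums of Gaussian moments of order at most two. ∎

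Hardness also applies to marginals. If the potentials are added one at a time, $Z(G)$ is the product of their successive posterior expectations, all in $[0,1]$. Computing such expectations to $N$ places is therefore #P-hard in case 1.

The first consequence concerns constraints alone.

**Corollary 1.** Let $U\subset[0,1]^k$ be semialgebraic and not, up to a null set, a finite union of products of intervals. Computing to $N$ places the volume of a subset of $[0,1]^n$ defined by constraints $(x_{i_1},\dots,x_{i_k})\in U$ is #P-hard.

*Proof:* The library $\{1_U\}$ is tame. If it were normal, Section 3 would express $U$ as a finite union of products of atoms. Each block is a one-dimensional semialgebraic section of $U$, so each atom is a finite union of intervals. ∎

The second shows that Gaussian propagation admits no tractable enlargement by bounded potentials, apart from finite networks that do not interact with it, unless #P can be computed in polynomial time.

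**Corollary 2.** Let $X$ be the disjoint union of a finite set and $\mathbb R$, with a prior that mixes the uniform and standard normal distributions. Suppose each argument of each potential is declared discrete or real, and $\mathcal F$ contains $\exp(-(x-y)^2)$. Then $\mathrm{Prop}(\mathcal F)$ is #P-hard unless every potential has the form
$$f(a,x)=h(a)\exp q(x),$$
where $a$ and $x$ are its discrete and real arguments and $q$ has degree at most two.

*Proof:* Suppose $\mathcal F$ is normal. Regard
$$f(a,x)\prod_i\exp\big(-(x_i-y_i)^2\big)$$
as a kernel between $x$ and $(a,y)$. Fix $a$ with $f(a,\cdot)\ne0$. The log ratio of the sections at $y$ and $y'$ is $2(y'-y)\cdot x$ plus a constant. By Lemma 1 with $w=f(a,\cdot)$, the vector $x$ is jointly normal under $f(a,\cdot)$. Hence $f(a,x)=\exp q_a(x)$ with $q_a$ of degree at most two.

Now regard $f$ as a kernel between $a$ and $x$. Its sections at real points have a common finite support. Their log ratios are normal and take finitely many values, so they are constant. Thus the polynomials $q_a$ differ only by constants. ∎

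The linear equations of Gaussian belief functions bring singular distributions within reach of this corollary. If $z$ has any non-Gaussian distribution and $e$ is independent standard normal noise, the equation $x=z+e$ gives $x$ a bounded density. Dividing characteristic functions shows that this density is not Gaussian. After scaling, it is a potential to which Corollary 2 applies.

Several questions remain. Theorem 4 does not classify normal libraries that are not tame, or libraries containing exact equations between continuous variables. It gives no procedure for deciding normality, although Cai *et al.* (2016) have one for finite frames. Its hardness statement concerns exponentially small error and does not exclude efficient coarse approximation.
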